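# On MSR Codes with Fixed Surviving Sets: Quasi-Polynomial Sub-Packetization with a Constant Number of Parities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear minimum storage regenerating (MSR) code with a constant number of parities must store exponentially many packets per node if a failed node is repaired from all the other nodes. We show that this requirement disappears when each node has one fixed set of helpers, chosen with the code, that leaves out a single other node. Fix $s=d-k+1\ge3$. For every $n\ge d+2$ and every sufficiently large finite field, there is an $(n,k)$ MDS code with $k^{O_s(\log\log k)}$ packets per node in which every node is repaired exactly from its own $d$ helpers, with equality in the cut-set bound. The condition on $n$ is sharp, because $n=d+1$ forces $e^{(k-1)/(4s)}$ packets. For $s=2$ we obtain the same upper bound when $n\ge d+5$. The results are asymptotic existence theorems.

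## I. Introduction

A distributed storage system (DSS) has to survive node failures without wasting storage or bandwidth. The regenerating codes of Dimakis et al. [1] describe the tradeoff between these costs. A file of $B$ packets is stored on $n$ nodes, each holding $\alpha$ packets, so that any $k$ nodes recover it. A failed node is rebuilt by downloading $\beta$ packets from each of $d$ helpers. At the MSR point,
$$B=k\alpha,\qquad \beta=\alpha/s,\qquad s=d-k+1. \tag{1}$$
The main cost of reaching this point with exact repair is the *sub-packetization* $\alpha$.

Small values of $\alpha$ are possible at low rates [3], and polynomial values are known in families where $k/s$ is bounded [4], [8]. When $n-k$ is constant, the known constructions have $\alpha$ exponential in $k$; see for example [4]–[6]. Alrabiah and Guruswami [7] proved that this is necessary for linear repair from all $n-1$ other nodes. Their bound also applies, by puncturing, if every set of $d$ nodes must be able to help. The $\epsilon$-MSR codes [9], [10] have much smaller $\alpha$, but they give up equality in (1).

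Benerjee and Gupta [2] studied systems in which a node is repaired only from specified sets of helpers, called *surviving sets*. They derived the cut-set bound for this model and asked for efficient codes at its MSR and minimum bandwidth points. Ahmad and Wang [11] determined when a choice of helpers improves the tradeoff. The closest earlier result to ours is due to Hou, Lee and Han [12]. Using specified helpers, they meet (1), even with optimal access, at
$$\alpha=s^{\lceil n/(s\nu)\rceil},\qquad \nu=\lfloor (n-k-1)/(s-1)\rfloor .$$
This is still exponential in $k$ when $n-k$ is constant.

In this paper we show that suitably chosen surviving sets reduce the sub-packetization to $k^{O(\log\log k)}$. For any constant number $n-k\ge4$ of parities, it is enough to arrange the nodes in pairs, apart from one node if $n$ is odd, and let each node ignore its partner. To our knowledge, these are the first codes that meet (1) with $d>k$, constant $n-k$ and subexponential $\alpha$.

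Several ingredients come from earlier work. We add terms joining different rows to row-wise MDS checks, as in piggybacking [15], and scale them to keep the MDS property, as in [4]. The rows are indexed by the method of nearly orthogonal vectors that Fischer et al. [13] and Goel, Kapralov and Khanna [14] used for Ruzsa–Szemerédi graphs. That method alone aligns interference only approximately. The new step uses the omitted node, through a determinant identity, to remove the accumulated loss exactly.

*Organization*: Section II sets up the model and Section III states the results. Section IV constructs the paired codes. Section V extends them to other lengths and to $s=2$. Section VI lists some open questions.

## II. Model

The nodes are $U_1,\dots,U_n$, and a packet is an element of a finite field $\mathbb F$. An $(n,k)$ *MDS code* with sub-packetization $\alpha$ is a linear subspace of $(\mathbb F^\alpha)^n$ of dimension $k\alpha$ in which any $k$ nodes determine the codeword. Nodes fail one at a time.

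**Definition 1** (Fixed-set MSR code). Let $k<d<n$ and $s=d-k+1$. An $(n,k)$ MDS code is an $(n,k,d)$ *fixed-set MSR code* if every node $U_i$ has a surviving set $S_i$ of $d$ other nodes with the following property. Each node of $S_i$ sends $\beta=\alpha/s$ linear functions of its content, and the content of $U_i$ is a linear function of these packets.

No choice of surviving sets allows a smaller $\beta$. Indeed, the content of $U_i$ is independent of the contents of any $k-1$ of its helpers, so the other $s$ helpers must supply $\alpha$ packets. This is the cut-set bound of [1], [2] at minimum storage.

**Example 2** (Paired surviving sets). Let $n$ be even. Form the pairs $\{1,2\},\{3,4\},\dots$, write $i'$ for the partner of $i$, and put
$$S_i=\{U_j: j\ne i,i'\}.$$
Then $d=n-2$. For $(n,k)=(8,4)$ we have $s=3$, and $U_1$ downloads a third of the content of each of $U_3,\dots,U_8$.

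## III. Main Results

Throughout, $k\ge3$, logarithms are natural, and $C_s$ denotes a constant depending only on $s$.

**Theorem 3.** *Let $s\ge3$, and let $n=k+s+1$ be even. Over every sufficiently large finite field there is an $(n,k,n-2)$ fixed-set MSR code with paired surviving sets and*
$$\alpha\le k^{C_s\log\log k}. \tag{2}$$

**Theorem 4.** *Let $d=k+s-1$. Suppose that $s\ge3$ and $n\ge d+2$, or that $s=2$ and $n\ge d+5$. Over every sufficiently large finite field there is an $(n,k,d)$ fixed-set MSR code satisfying (2).*

The required field size depends on $n,k,d$.

If $n=d+1$, each surviving set must consist of all the other nodes. Theorem 1 of [7] then states that every code as in Definition 1 has
$$\alpha\ge e^{(k-1)/(4s)}.$$
Hence, for fixed $s\ge3$ and large fields, the least sub-packetization is at least exponential in $k$ for $n=d+1$ and at most quasi-polynomial for every larger $n$.

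## IV. Proof of Theorem 3

Put $r=n-k=s+1$ and $E=\mathbb F^r$. We shall construct a space $W$ of dimension $\alpha$ and linear maps $X_j:W\otimes E\to W$. Node $U_j$ stores a linear form $x_j\in W^*$, and the code is defined by
$$\sum_{j=1}^n x_j\circ X_j=0. \tag{3}$$
It suffices to satisfy two conditions.

* **(M)** Any $r$ of the maps $X_j$ together give a bijection $W\otimes E\to W^r$.
* **(R)** For each $i$ there are subspaces $V_i\subseteq W$ and $R_i\subseteq W\otimes E$ such that $\dim V_i=\alpha/s$ and
$$X_iR_i=W,\qquad X_{i'}R_i=0,\qquad X_jR_i\subseteq V_i\quad(j\ne i,i').$$

By (M) the code is MDS. To repair $U_i$, each helper sends the restriction of $x_j$ to $V_i$. Evaluating (3) on $R_i$ then gives all of $x_i$.

The plan is as follows. The space $W$ is divided into rows, and in each row every node has a position on a circle. The space $V_i$ is supported on rows where the position of $i$ lies in a prescribed set. To recover its other symbols, a node attaches them to the checks of these rows. The two rows joined in this way give slightly different positions to the other nodes, so the prescribed set has to grow from one stage of rows to the next. The omitted partner allows us to delete pieces of this set. After enough deletions we return to the first stage.

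### A. A family of determinants

A *letter* is an element of $\mathbb Z_r$, and a *word* is a sequence of at most $r$ letters. We index the pairs of nodes by $g$.

**Lemma 5.** *If $\mathbb F$ is large enough, there are linear forms $h_{g,m,a}$ on $E$, for $1\le m\le r$ and $a\in\mathbb Z_r$, and linear forms $\delta_c$ on $E^{\otimes r}$, for $c\in\mathbb Z_r^r$, with the following properties.*

1. *For each $m$, any $r$ forms $h_{g,m,a}$ with distinct indices $(g,a)$ are independent.*

*Let $(e_{g,m,a})_a$ be the basis dual to $(h_{g,m,a})_a$. For a word $v$ of length $m$, put $e_{g,v}=e_{g,1,v_1}\otimes\dots\otimes e_{g,m,v_m}$, with $e_{g,v}=1$ for the empty word.*

2. *If $v,c\in\mathbb Z_r^r$ differ in every position, then $\delta_c(e_{g,v})=0$ for all $g$.*
3. *For each $g$, all principal minors of the matrix $(\delta_c(e_{g,v}))_{c,v\in\mathbb Z_r^r}$ are nonzero.*

*Proof.* Take row vectors $p_g=(1,\tau_g,\dots,\tau_g^{r-1})$ with distinct nonzero $\tau_g$. For $r\times r$ matrices $G_{m,a}$, define
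$$h_{g,m,a}(f)=p_gG_{m,a}f,\qquad \delta_c(f_1\otimes\dots\otimes f_r)=\det[G_{1,c_1}f_1,\dots,G_{r,c_r}f_r].$$

Regard the entries of the $G_{m,a}$ as variables. A determinant required by property 1 involves, for each $a$, at most $r$ of the vectors $p_g$. These are independent, so the corresponding rows $p_gG_{m,a}$ can be prescribed arbitrarily. The determinant is therefore a nonzero polynomial.

The minors in property 3 are rational functions. Index the columns of $G_{m,a}$ by letters, and specialize it to the matrix whose only nonzero entry is a $1$ in position $(m,a)$. Then $h_{g,m,a}$ is $\tau_g^{m-1}$ times the $a$-th coordinate, so the dual bases exist. The matrix in property 3 becomes a nonzero multiple of the identity. Thus each minor is a nonzero rational function.

The number and degrees of these conditions are bounded in terms of $n$ and $r$, so they can all be met in a large field. In the situation of property 2, the nonzero vector $p_g$ annihilates every column of the determinant defining $\delta_c(e_{g,v})$. ∎

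It is essential that $\delta_c$ does not depend on $g$.

### B. A subset of the circle

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ denote distance to $0$. Fix a power of two $K\ge3r^r$. Given $M$ and $z\in\mathbb Z_M$, the *cell* $z$ enlarged by $t\ge0$ is
$$I_z(t)=\big[z/M-t,\ (z+1)/M+t\big).$$
For $Z\subseteq\mathbb Z_M$, write $I_Z(t)=\bigcup_{z\in Z}I_z(t)$.

**Lemma 6.** *There are a power of two $M$ and a set $Z_0\subseteq\mathbb Z_M$, depending only on $s$, such that:*

1. *$M\ge8sK$ and $|Z_0|>M/s$.*
2. *The set $I_{Z_0}(\frac1{4M})$ is disjoint from its translate by $\frac12$.*
3. *For each $Z\subseteq Z_0$ with $|Z|=K$, there are an odd integer $q$ and $w\in\frac1M\mathbb Z$ such that $\theta\mapsto q\theta+w$ maps $I_Z(\frac1{4M})$ into $I_{Z_0}(0)$.*

*Proof.* Fix $K^2+1$ primes larger than $4K$, and let $Q$ be the largest. Let $L\ge4Q^2$ be a large power of two. Call two elements of $\mathbb Z_L$ *opposite* if they differ by $L/2$.

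Form $\Xi\subseteq\mathbb Z_L$ by choosing one element from each opposite pair, uniformly and independently. Consider a nonempty set of at most $K$ elements, no two opposite. It has at least $L/(2K^2)$ translates that are pairwise disjoint modulo $L/2$. These lie in $\Xi$ independently, each with probability at least $2^{-K}$. For large $L$,
$$L^K(1-2^{-K})^{L/(2K^2)}<1.$$
So we may fix $\Xi$ containing a translate of every such set.

Put $\eta=1/(8KL)$ and
$$A=\bigcup_{l\in\Xi}\big[l/L+\eta,\ (l+1)/L-\eta\big).$$
Take a power of two $M\ge\max(2Q/\eta,\,8sK)$, and define $Z_0$ by $A=I_{Z_0}(0)$. The measure of $A$ is $\frac12(1-\frac1{4K})>\frac13\ge\frac1s$. Its distance from $A+\frac12$ is at least $2\eta$. This proves properties 1 and 2.

Now let $Z$ be as in property 3. Each of the at most $K^2$ numbers
$$\Delta=(z-\tilde z)/M-\tfrac12,\qquad z,\tilde z\in Z,$$
satisfies $\|\Delta\|\ge2\eta$. We claim that at most one of our primes $q$ has $\|q\Delta\|<1/L$. If two did, a Bézout relation with coefficients of absolute value at most $Q$ would give $\|\Delta\|<2Q/L$. Then $q\|\Delta\|<\frac12$, and so $\|q\Delta\|=q\|\Delta\|\ge8K\eta=1/L$, a contradiction.

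Hence some prime $q$ has $\|q\Delta\|\ge1/L$ for all these $\Delta$. Since $q$ is odd, no two of the points $qz/M+w$, $z\in Z$, lie in intervals $[l/L,(l+1)/L)$ with opposite indices, whatever $w$ is.

Choose $w\in\frac1M\mathbb Z$ so that each of these points lies in an interval of the form $[l/L+2\eta,(l+1)/L-2\eta)$. This is possible because each point excludes a fraction $1/(2K)$ of the choices. By adding a multiple of $1/L$ to $w$, move all the indices $l$ into $\Xi$. The image of $I_z(\frac1{4M})$ is within $2Q/M\le\eta$ of $qz/M+w$, so it lies in $A$. ∎

### C. The stages

We define a finite directed graph whose vertices are called *stages*. A stage $u$ has a *level* $m(u)\in\{0,\dots,r-1\}$ and a set of cells $Z(u)\subseteq Z_0$. The integers $\ell_1,\ell_2\ge2$ will be chosen in Lemma 7.

Begin with a path $u_0\to u_1\to\dots\to u_{\ell_1}$ of stages of level $0$ with cell set $Z_0$. Add a *shortcut* $u_0\to u_{\ell_1}$. Then apply the following rules recursively, starting at $u=u_{\ell_1}$.

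* If $|Z(u)|>K$, choose distinct cells $z_c\in Z(u)$, one for each $c\in\mathbb Z_r^r$, that all have the same number of neighbours $z_c\pm1$ in $Z(u)$. This is possible because $K\ge3r^r$. Extend $u$ to a *chain* of $r$ stages of levels $0,1,\dots,r-1$, all with cell set $Z(u)$, joined by *raising arcs*. For each $c$, join the last stage by a *branching arc* of type $c$ to a new stage of level $0$ with cell set $Z(u)\setminus\{z_c\}$. Apply the rules to these new stages.
* If $|Z(u)|=K$, extend $u$ to a *tail*: a path of $\ell_2$ stages of level $0$ with cell set $Z(u)$. Join its last stage to $u_0$ by a *return arc*.

Arcs between two stages of level $0$ are called *plain*. At any stage, the incoming arcs are all of one kind (raising, branching or plain), and so are the outgoing arcs. Label each return arc with the map $\phi(\theta)=q\theta+w$ given by Lemma 6(3) for the cell set of its tail. Label every other arc with the identity map.

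Without the shortcut and return arcs, the graph is a tree rooted at $u_0$. Let $t(u)$ be one plus the depth of $u$. Let $\varepsilon$ be a power of $\frac12$ with $t(u)\varepsilon\le\frac1{4M}$ for all $u$, and put
$$A_u=I_{Z(u)}(t(u)\varepsilon).$$

If $u$ belongs to a chain, define the *private part* of the chosen cell $z_c$ by
$$\Pi_{u,c}=A_u\setminus I_{Z(u)\setminus\{z_c\}}(t(u)\varepsilon).$$
These sets are disjoint. They are intervals of equal length, because the length depends only on $t(u)\varepsilon$ and the number of neighbours of $z_c$. For all other stages put $\Pi_{u,c}=\emptyset$. For a word $v$ of length $m(u)$, let
$$A_u(v)=A_u\setminus\bigcup\{\Pi_{u,c}: c_m=v_m\text{ for some }m\le m(u)\}. \tag{4}$$

The number of private parts removed does not depend on $v$, so neither does the measure $\sigma_u$ of $A_u(v)$. This measure is rational, and
$$\frac1M\le\sigma_u\le1-\frac1{2M}. \tag{5}$$
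The lower bound holds because some cell of $Z(u)$ is not chosen. The upper bound follows from Lemma 6(2).

**Lemma 7.** *One can choose $\ell_1,\ell_2,\varepsilon$, positive integers $\mu_u$ divisible by $r$, and positive integer weights on the arcs, all depending only on $s$, as follows. The branching arcs leaving any one stage have equal weights, and the total weights entering and leaving each stage $u$ are*
$$\operatorname{in}(u)=(1-\sigma_u)\,r^{m(u)}\mu_u,\qquad \operatorname{out}(u)=(s-1)\sigma_u\,r^{m(u)}\mu_u. \tag{6}$$

*Proof.* Put $\gamma_u=(s-1)\sigma_u/(1-\sigma_u)$. The following bounds hold for every choice of $\ell_1,\ell_2$ and admissible $\varepsilon$.

* By (5), $1/M\le\gamma_u\le2sM$.
* On a tail, $\sigma_u\le2K/M\le1/(4s)$, so $\gamma_u\le\frac12$.
* On the initial path, $\sigma_u\ge|Z_0|/M>1/s$, so $\gamma_u\ge\gamma_*$ for a constant $\gamma_*>1$.

Send one unit of flow into $u_0$, and let each stage $u$ multiply its inflow by $\gamma_u$. At $u_0$, send a fraction $\lambda$ of the outflow to $u_1$ and the rest along the shortcut. At each branching, divide the flow equally. The amount that returns to $u_0$ is
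$$\Gamma\cdot\Big(1-\lambda+\lambda\prod_{l=1}^{\ell_1-1}\gamma_{u_l}\Big). \tag{7}$$
Here $\Gamma$ is $\gamma_{u_0}$ times an average of the products of the $\gamma_u$ along the routes from $u_{\ell_1}$ to the ends of the tails. Such a route has at most $rM$ stages before its tail. Therefore
$$M^{-(rM+\ell_2+1)}\le\Gamma\le(2sM)^{rM+1}\,2^{-\ell_2}.$$

First choose $\ell_2$ so that the upper bound is less than $1$. Then choose $\ell_1$ with $\gamma_*^{\ell_1-1}>M^{rM+\ell_2+1}$, and then fix $\varepsilon$. The quantity (7) is less than $1$ at $\lambda=0$ and greater than $1$ at $\lambda=1$. It therefore equals $1$ at a rational $\lambda\in(0,1)$.

We now have positive rational weights with $\operatorname{out}(u)=\gamma_u\operatorname{in}(u)$ at every stage. Define $\mu_u$ by (6), and scale everything by a suitable integer. ∎

### D. The positions

Only the next lemma makes $\alpha$ grow with $n$. It adapts the method of [13], [14].

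**Lemma 8.** *There is a power of two $P=O_s(\log n)$, with $P\ge1/\varepsilon$, for which the following holds. Let $\Omega=\frac1P\mathbb Z/\mathbb Z$ and $Y=\Omega^{P+1}$. There are maps $\theta_1,\dots,\theta_n:Y\to\Omega$ such that:*

1. *$\theta_{i'}=\theta_i+\frac12$, and every fibre of every $\theta_i$ has $P^P$ elements.*
2. *Let $\phi(\theta)=q\theta+w$ with $q$ odd and $w\in\Omega$. For every $j$ and all $\theta,\tilde\theta\in\Omega$, there is a bijection $\psi:\theta_j^{-1}(\theta)\to\theta_j^{-1}(\tilde\theta)$ satisfying*
$$\|\theta_i(\psi(y))-\phi(\theta_i(y))\|\le\varepsilon\qquad\text{for all }y\text{ and all }i\ne j,j'. \tag{8}$$

*Proof.* Choose $\omega_g\in\{\pm1\}^P$ for each pair $g$ so that
$$\Big|\sum_{l\le t}\omega_{g,l}\,\omega_{\tilde g,l}\Big|\le\varepsilon P\qquad(g\ne\tilde g,\ \ t\le P).$$
By Hoeffding's inequality, random vectors fail with probability at most $n^2Pe^{-\varepsilon^2P/2}$. This is less than $1$ for a suitable $P=O_s(\log n)$.

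For the first node $i$ of pair $g$, put $\theta_i(y)=y_0+\sum_{l=1}^P\omega_{g,l}y_l$ and $\theta_{i'}=\theta_i+\frac12$. Property 1 follows by solving for $y_0$.

Let $j$ belong to pair $g$. Write $\tilde\theta-\phi(\theta)=t/P$ with $0\le t<P$, and define
$$\psi(y)=qy+\big(w,\ \omega_{g,1}/P,\dots,\omega_{g,t}/P,\ 0,\dots,0\big).$$
Since $q$ is odd, $\psi$ is a permutation of $Y$ and $q\cdot\frac12=\frac12$ in $\mathbb T$. Hence $\theta_j(\psi(y))=\phi(\theta_j(y))+t/P$, so $\psi$ maps the first fibre onto the second. For $i$ in another pair $\tilde g$, the difference in (8) is $\frac1P\sum_{l\le t}\omega_{g,l}\omega_{\tilde g,l}$. ∎

The sets $A_u(v)$ and $\Pi_{u,c}$ are unions of half-open intervals with endpoints in $\Omega$. The number of points of $\Omega$ in each of them is therefore exactly $P$ times its measure.

### E. The code

A *row* is a triple $\rho=(u,\kappa,y)$, where $u$ is a stage, $1\le\kappa\le\mu_u$ and $y\in Y$. Put
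$$W_\rho=E^{\otimes m(u)},\qquad W=\bigoplus_\rho W_\rho .$$
Then
$$\alpha=P^{P+1}\sum_u r^{m(u)}\mu_u=\exp\big(O_s(\log n\log\log n)\big),$$
which gives (2).

Let $\rho=(u,\kappa,y)$ and $m=m(u)$, and let node $i$ belong to pair $g$. Call $i$ *active* in $\rho$ if $\theta_i(y)\in A_u$. By Lemmas 6(2) and 8(1), at most one node of each pair is active in any row. The *letter* of an active node is
$$a_i(\rho)=\begin{cases}c_{m+1}&\text{if }\theta_i(y)\in\Pi_{u,c}\text{ for some }c,\\ \kappa\bmod r&\text{otherwise.}\end{cases}$$
If $i$ is active with letter $a$, assign to its pair the forms
$$h_{i',\rho}=h_{g,m+1,a},\qquad h_{i,\rho}=h_{g,m+1,a+1}.$$
If neither node is active, assign them $h_{g,m+1,0}$ and $h_{g,m+1,1}$. Let $H_j:W\otimes E\to W$ act as $\mathrm{id}\otimes h_{j,\rho}$ in each row. By Lemma 5(1), the maps $H_j$ satisfy (M).

Define $V_i$ and $R_i$ as direct sums over the rows, with components
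$$V_{i,\rho}=\operatorname{span}\{e_{g,v}:\ \theta_i(y)\in A_u(v)\},$$
$$R_{i,\rho}=\operatorname{span}\{e_{g,vb}:\ \theta_i(y)\in A_u(v),\ b\ne a_i(\rho)\}.$$
Here $v$ has length $m$, and $vb$ is $v$ followed by the letter $b$. Both components are zero if $i$ is not active. By construction,
$$H_jR_i\subseteq V_i\ \text{ for all }j,\qquad H_{i'}R_i=0. \tag{9}$$

The map $H_i$ sends the basis vectors of $R_i$ with $b=a_i(\rho)+1$ bijectively to the basis of $V_i$. It kills the other basis vectors of $R_i$. We call the latter the *sources* of $i$ and write $R_i^0$ for their span. Thus
$$\dim R_i^0=(s-1)\dim V_i. \tag{10}$$
The *targets* of $i$ are the vectors $e_{g,v}\in W_\rho$ with $\theta_i(y)\notin A_u(v)$. They form a basis of $W/V_i$.

It remains to map the sources of each node onto its targets without disturbing the other repairs. An *elementary map of node $j$* is specified by

* an arc $u\to\tilde u$, with label $\phi$;
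* indices $\kappa\le\mu_u$ and $\tilde\kappa\le\mu_{\tilde u}$, and positions $\theta\in A_u\cap\Omega$ and $\tilde\theta\in\Omega$;
* a map $\Lambda:E^{\otimes(m(u)+1)}\to E^{\otimes m(\tilde u)}$. This must be the identity on a raising arc and $\delta_c$ on a branching arc of type $c$. On a plain arc it may be any linear form.

Take $\psi$ from Lemma 8(2). For each $y$ with $\theta_j(y)=\theta$, the elementary map sends $W_{(u,\kappa,y)}\otimes E$ to $W_{(\tilde u,\tilde\kappa,\psi(y))}$ by $\Lambda$. It is zero on all other rows.

**Lemma 9.** *Every elementary map $T$ of node $j$ satisfies $TR_{j'}=0$, and $TR_i\subseteq V_i$ for all $i\ne j,j'$.*

*Proof.* The map $T$ is supported on rows in which $j$ is active. Node $j'$ is not active in those rows, so $TR_{j'}=0$.

Let $i\ne j,j'$ belong to pair $g$. Consider a basis vector $e_{g,vb}$ of $R_i$ in a row $(u,\kappa,y)$ on which $T$ acts. Put $\vartheta=\theta_i(y)$ and $\tilde\vartheta=\theta_i(\psi(y))$. We have $\vartheta\in A_u(v)$, and $b$ is not the letter of $i$. By (4) and the definition of the letter,
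$$\vartheta\in\Pi_{u,c}\ \Longrightarrow\ vb\text{ differs from }c\text{ in each of its }m(u)+1\text{ positions}. \tag{11}$$
On every arc other than a return arc, $\phi$ is the identity and $t(\tilde u)\ge t(u)+1$. On such an arc, (8) gives, for every cell $z$,
$$\vartheta\in I_z(t(u)\varepsilon)\ \Longrightarrow\ \tilde\vartheta\in I_z(t(\tilde u)\varepsilon). \tag{12}$$
There are three cases.

1. *Plain arc.* It suffices to show that $\tilde\vartheta\in A_{\tilde u}$, since then $V_i$ contains the whole receiving row. For a return arc, $\phi(\vartheta)\in I_{Z_0}(0)$, so $\tilde\vartheta\in I_{Z_0}(\varepsilon)=A_{u_0}$ by (8). For the other plain arcs, $Z(\tilde u)=Z(u)$ and (12) applies.
2. *Raising arc.* The image is $e_{g,vb}$, so we need $\tilde\vartheta\in A_{\tilde u}(vb)$. By (12), $\tilde\vartheta\in A_{\tilde u}$. Suppose that $\tilde\vartheta\in\Pi_{\tilde u,c}$. Then (12) forces $\vartheta\in\Pi_{u,c}$. By (11), $\Pi_{\tilde u,c}$ is not one of the sets removed in the definition of $A_{\tilde u}(vb)$.
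3. *Branching arc of type $c$.* If $\vartheta\in\Pi_{u,c}$, the image $\delta_c(e_{g,vb})$ is zero, by (11) and Lemma 5(2). Otherwise $\vartheta\in I_z(t(u)\varepsilon)$ for some $z\in Z(u)\setminus\{z_c\}=Z(\tilde u)$. Then $\tilde\vartheta\in A_{\tilde u}$ by (12), and $V_i$ contains the whole receiving row. ∎

**Lemma 10.** *If $\mathbb F$ is large enough, then for each $j$ some linear combination $T_j$ of elementary maps of node $j$ induces a bijection $R_j^0\to W/V_j$.*

*Proof.* Let $j$ belong to pair $g$. The *block* $(u,\kappa,\theta)$ consists of the rows $(u,\kappa,y)$ with $\theta_j(y)=\theta$. All blocks have the same size. The words indexing the sources and targets of $j$ are the same in all rows of a block. An elementary map joins the rows of one block bijectively to the rows of another.

Fix a stage $u$ of level $m$ and a word $v$ of length $m$. There are $\sigma_u\mu_uP$ blocks of $u$ with $\theta\in A_u(v)$, and each letter of $j$ occurs equally often among them. Outside the private parts, this holds because $r$ divides $\mu_u$. On the private parts, it holds because they have equal size and (4) puts no condition on $c_{m+1}$.

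In such a block with letter $a$, the word $vb$ is a source exactly when $b\notin\{a,a+1\}$. For given $b$, this allows $s-1$ of the $r$ values of $a$. By (6),
$$\#\{\text{blocks of }u\text{ with source }vb\}=\frac{s-1}{r}\,\sigma_u\mu_uP=\frac{P\operatorname{out}(u)}{r^{m+1}}, \tag{13}$$
$$\#\{\text{blocks of }u\text{ with target }v\}=(1-\sigma_u)\mu_uP=\frac{P\operatorname{in}(u)}{r^{m}}. \tag{14}$$

We treat the three kinds of arcs separately.

1. *A raising arc $u\to\tilde u$.* Here $\operatorname{out}(u)=\operatorname{in}(\tilde u)$. By (13) and (14), each word of length $m(\tilde u)$ is a source in as many blocks of $u$ as it is a target in blocks of $\tilde u$. Combine the elementary maps of this arc with variable coefficients. They preserve words, so the induced map from sources to targets is a direct sum of square matrices, one for each word. For a given word, match its source blocks with its target blocks. Giving coefficient $1$ to the matched pairs and $0$ to all others makes its matrix a permutation matrix. Each determinant is therefore a nonzero polynomial, and in a large field they can all be made nonzero together.
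2. *The branching arcs leaving $u$.* Each has weight $\operatorname{out}(u)/r^r$. By (13) and (14), the blocks of $u$ with source $c$ can be matched with the target blocks at the end of the arc of type $c$. Do this for every $c$, and add the corresponding elementary maps. A row whose set of source words is $\mathcal V$ is then joined to $|\mathcal V|$ one-dimensional target rows, which receive nothing else. The matrix between them is $(\delta_c(e_{g,v}))_{c,v\in\mathcal V}$, which is invertible by Lemma 5(3).
3. *The plain arcs.* A stage $u$ with outgoing plain arcs has $P\operatorname{out}(u)$ pairs consisting of a block and one of its source words. A stage $\tilde u$ with incoming plain arcs has $P\operatorname{in}(\tilde u)$ target blocks. Match the pairs with the target blocks, using an arc of weight $f$ exactly $Pf$ times. For a pair with the one-letter source word $b$, take $\Lambda=h_{g,1,b}$. The sum of these elementary maps sends the sources bijectively to the targets.

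These pieces partition both the sources and the targets. Their sum is the required $T_j$. ∎

We can now finish the proof. Lemma 10 and (10) give $(s-1)\dim V_j=\alpha-\dim V_j$, so $\dim V_j=\alpha/s$. For $\xi\in\mathbb F$, put
$$X_j=H_j+\xi T_j .$$
By (9) and Lemma 9, the conditions $X_{i'}R_i=0$ and $X_jR_i\subseteq V_i$ in (R) hold for every $\xi$.

Order the basis of $R_i$ with the sources last, and the basis of $W$ with the targets of $i$ last. The restriction of $X_i$ to $R_i$ then has the square matrix
$$\begin{pmatrix}I+\xi D_1&\xi D_2\\ \xi D_3&\xi D_4\end{pmatrix},$$
where $D_4$ is invertible by Lemma 10. In its determinant, the coefficient of $\xi^{\alpha-\alpha/s}$ is $\det D_4\ne0$. The determinants required by (M) are also nonzero polynomials in $\xi$, since (M) holds at $\xi=0$.

In a large field, some $\xi$ is a root of none of these polynomials. For this $\xi$, both (M) and (R) hold. This proves Theorem 3. ∎

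## V. Proof of Theorem 4

We use two standard operations. The first is a functional repair step as in [1]. The second is the direct-sum device of [5].

**Lemma 11.** *Over a sufficiently large field, an $(n,k,d)$ fixed-set MSR code extends to an $(n+1,k,d)$ fixed-set MSR code with the same $\alpha$.*

*Proof.* Let the new node store $\sum_{j=1}^dM_jN_jx_j$, where $N_j$ is a $\beta\times\alpha$ matrix and $M_j$ is an $\alpha\times\beta$ matrix. It is repaired from the packets $N_jx_j$. The old nodes keep their surviving sets.

Fix a set $J$ of $k-1$ old nodes. The codewords vanishing on $J$ form a space of dimension $\alpha$, on which every other old node is a bijection. We need the new node to be a bijection on this space too. At least $s$ of its helpers lie outside $J$. Their matrices $N_j$ can be chosen to read $s$ disjoint groups of $\beta$ coordinates of the space, and their matrices $M_j$ to stack these groups, with the other $M_j$ zero. So the relevant determinant is a nonzero polynomial in the matrix entries. In a large field one choice works for all $J$. ∎

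**Lemma 12.** *Let $\mathcal C$ be an MDS code with $s+1$ parities, sub-packetization $\alpha$ and length at least $m+es$, where $m\ge1$ and $m+e>s+1$. There is an MDS code with $s+1$ parities, sub-packetization $s^e\alpha$ and length $m+e$ such that:*

1. *Each of the last $e$ nodes is repaired from $m+e-2$ helpers, each sending a fraction $1/s$ of its content.*
2. *Let $i,j\le m$. If $U_i$ is repaired in $\mathcal C$ without $U_j$, with every helper sending a fraction $1/s$, then the same holds in the new code.*

*Proof.* Choose $e$ disjoint groups of $s$ nodes outside the first $m$. For $a\in\{1,\dots,s\}^e$, let $\mathcal C_a$ consist of the codewords supported on the first $m$ nodes and on the $a_l$-th node of group $l$, for $l=1,\dots,e$. Each $\mathcal C_a$ is a shortened MDS code of length $m+e$. Take their direct sum. Property 2 holds in every summand.

To repair node $m+l$, fix all coordinates of $a$ except $a_l$, and add the $s$ corresponding codewords inside $\mathcal C$. On group $l$, the sum consists of the $s$ lost vectors. Every remaining node except $U_1$ sends its entry of this sum. Only $s+1$ entries of a codeword of $\mathcal C$ are then unknown, and the MDS property determines them. Repeat this for all values of the fixed coordinates. ∎

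By Lemma 11, it suffices to prove Theorem 4 for the smallest permitted $n$.

*The case $s\ge3$, $n=d+2$.* If $n$ is even, this is Theorem 3. If $n$ is odd, take the code of Theorem 3 of length $n-1+2s$, and apply Lemma 12 with $m=n-1$ and $e=1$.

*The case $s=2$, $n=d+5=k+6$.* We first run the construction of Section IV with $r=3$, repairing only the first node of each pair. In place of Lemma 6, take $M=16K$ and $Z_0=\mathbb Z_M\setminus\{0\}$. Property 1 of that lemma holds. Property 3 holds with $q=1$, because $K$ cells and their neighbours miss some cell, which can be rotated to $0$.

Property 2 was used for only two purposes. The first was the upper bound in (5), which still holds, since $I_{Z_0}(\frac1{4M})$ has measure $1-\frac1{2M}$. The second was to ensure that at most one node of each pair is active. We now ensure this by declaring that second nodes are never active, and we set $T_j=0$ for them. The rest of Section IV applies unchanged. It gives (M), and it gives (R) for every first node.

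Put $m=2\lfloor k/2\rfloor$ and $e=k+3-m\le4$. Apply Lemma 12 to such a code of length $m+2e$. We obtain a $(k+3,k)$ MDS code $\mathcal C^{(1)}$ satisfying (2). In it, the first nodes of the pairs and the last $e$ nodes are repaired from $k+1$ helpers with $\beta=\alpha/2$. Interchanging the nodes of each pair gives a code $\mathcal C^{(2)}$ that repairs the second nodes and the last $e$ nodes.

Write the three parities of $\mathcal C^{(p)}$ as $\sum_{j\le k}A^{(p)}_{lj}x_j$, for $l=1,2,3$. For nonzero scalars $\zeta_1,\dots,\zeta_k$, consider the code whose $k+6$ nodes store
$$x_1,\dots,x_k,\qquad \sum_jA^{(1)}_{lj}x_j,\qquad \sum_j\zeta_jA^{(2)}_{lj}x_j\qquad(l=1,2,3).$$
Puncturing it gives $\mathcal C^{(1)}$, or $\mathcal C^{(2)}$ with rescaled nodes. Every node therefore has a surviving set of size $k+1$ with $\beta=\alpha/2$.

This code is MDS if every square block submatrix of its $6\times k$ parity array is invertible. Take such a submatrix, with $b$ block rows from $\mathcal C^{(2)}$, and let $J$ be a set of $b$ of its block columns. By Laplace expansion, the coefficient of $\prod_{j\in J}\zeta_j^\alpha$ in its determinant is, up to sign, a block minor of $A^{(1)}$ times a block minor of $A^{(2)}$. Both are nonzero because the two codes are MDS. Suitable $\zeta_j$ therefore exist in a large field. ∎

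**Remark 13.** In our codes with $s\ge3$ and $n=d+2$, all helpers of a given node apply the same linear map. Every fixed-set MSR code with this property has
$$\alpha\ge\sqrt{n/(n-k)}.$$
To see this, write the code in the form (3) with $\dim E=n-k$, and let the helpers of $U_i$ send their restrictions to $V_i$. Recovering a symbol of $U_i$ outside $V_i$ uses a check $\chi\in W\otimes E$ with $X_i\chi\notin V_i$ and $X_j\chi\in V_i$ for all $j\ne i$. So $X_1,\dots,X_n$ are linearly independent in a space of dimension $(n-k)\alpha^2$. Within this class, for fixed $s\ge3$ and $n=d+2$, the bound (2) determines the least $\log\alpha$ up to a factor $O_s(\log\log k)$.

## VI. Conclusion

For fixed $d-k\ge2$ and large fields, linear exact repair at the MSR point from one well-chosen surviving set per node needs exponential sub-packetization only when $n=d+1$. One additional node brings it down to $k^{O(\log\log k)}$. Our constants $C_s$ are very large, so the codes are not proposed for practical use.

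Several questions remain. We do not know whether $d=k+1$ allows subexponential sub-packetization when $d+2\le n\le d+4$. The factor $\log\log k$ enters only through Lemma 8, and it would be desirable to remove it. It is also natural to ask what happens when the surviving sets and unequal repair degrees are dictated by the network, as the model of [2] permits.
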